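# The Price of Restarts in Preemptive Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins index priority policy minimizes the expected sum of weighted completion times on a single machine without release dates, provided that interrupted jobs can be resumed. We ask how much is lost if they must be restarted from scratch. For independent processing times with known, finitely supported distributions, we show that the worst-case ratio between the two optimal values is exactly

$$\rho=\min_{\tau>1}\frac{(2\tau-1)(\tau-1)}{2\tau\ln^2\tau}\approx1.3642 .$$

The best previous upper bound, which follows from non-clairvoyant scheduling, was 3.032. The lower bound holds for all adaptive policies, even with unit weights and identically distributed jobs. The upper bound is attained by a precomputed list of attempts, obtained by rounding Gittins indices to randomly shifted geometric grids. On $m$ identical machines we obtain randomized restart policies with guarantee $(2-1/m)\rho$ without release dates, and 4.63 when jobs arrive online.

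## 1 Introduction

Preemption is valuable in stochastic scheduling even when all jobs are available from the start. Consider $n$ unit weight jobs, each of length $n^2$ with probability $1/n$ and of length 1 otherwise. On one machine, every nonpreemptive policy has expected cost $\Omega(n^3)$, while the optimal preemptive policy has cost $O(n^2)$.

This optimal policy, the Gittins index priority policy (GIPP), underlies the policies and the lower bound of Megow and Vredeveld [9]. It splits each job into *quanta* and interrupts a job when a quantum ends without completing it. In doing so it uses two abilities: it abandons a job that has turned out to be long, and it later continues that job where it stopped. The second ability requires saving the state of the job, which is not always possible. In this paper we determine how much it is worth.

**Problem definition.** We are given jobs $j=1,\dots,n$ with weights $w_j>0$ and independent processing times $P_j$. Each $P_j$ has a known distribution on the positive integers with finite support and largest value $M_j$. We write $S_j(y)=\Pr[P_j>y]$ for real $y\ge0$. A non-anticipatory policy seeks to minimize $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of job $j$. Until Section 5 there is one machine and there are no release dates.

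A *restart policy* may interrupt a job at any time, but the work done on it is then lost. The realization of $P_j$ remains the same. An *attempt* $(j,x)$ with *cutoff* $x$ runs job $j$ from its beginning for $\min\{P_j,x\}$ time units, and completes it if and only if $P_j\le x$. A preemptive policy can imitate a restart policy by idling during repeated work, so restart policies cannot beat the preemptive optimum.

**Definition 1.** *A restart policy $\Pi$ is a $c$-approximation if $\mathbb E[\Pi]\le c\,\mathbb E[\mathrm{OPT}]$ on every instance, where OPT is an optimal non-anticipatory offline policy that may resume jobs. The* price of restarts *is the supremum of $\inf_\Pi\mathbb E[\Pi]/\mathbb E[\mathrm{OPT}]$ over single machine instances without release dates, where $\Pi$ ranges over all restart policies.*

**Previous work.** The optimality of GIPP is due to Konheim [7], Sevcik [11] and Weiss [14]. Megow and Vredeveld [9] expressed its value in terms of quanta and derived 2-approximations for preemptive stochastic online scheduling on identical machines.

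Restarts were studied for the online makespan problem by Shmoys, Wein and Williamson [12], and for online total completion time with known processing times by van Stee and La Poutré [13]. Crutchfield et al. [2] treat a stochastic makespan problem with restarts. In the restart problem of Luby, Sinclair and Zuckerman [8], unlike ours, every attempt draws a new running time. A deterministic analogue of our question is the benefit of preemption under release dates, see Epstein and Levin [3].

The closest work is by Jäger, Sagnol, Schmidt genannt Waldschmidt and Warode [5]. They showed that geometrically growing cutoffs with a random offset are 3.032-competitive on one machine. They also gave a deterministic 9.915-competitive strategy for one machine with release dates. Jäger, Klimm, Schicker and Warode [4] extended this approach to partial loss of work, and obtained the ratio 4.547 for restarts on identical machines without release dates. These strategies use no distributions and are compared with the clairvoyant optimum. Their guarantees therefore carry over to our model, where we know of no better ones.

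**Our contribution.** We prove that the price of restarts equals $\rho$. In particular, we give a $\rho$-approximation for stochastic scheduling with restarts on a single machine without release dates, and no restart policy has a better guarantee in the sense of Definition 1. For parallel machines and online arrivals we obtain the guarantees $(2-1/m)\rho<2.73$ and 4.63 stated in the abstract. We do not claim that these two are tight.

Random geometric rounding is a standard device. Our Fourier estimate of the resulting quadratic form is inspired by the Toeplitz eigenvalue analysis of [5]. Here, however, we round Gittins indices, and the lost work depends nonlinearly on the distributions. We bound it through running geometric means, as in the Pólya–Knopp inequality [6]. To reach the exact constant, we also stop interrupting a job once it outweighs the expected remaining weight by a fixed factor.

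Section 2 describes GIPP and bounds the work at stake when a job is interrupted. Section 3 contains the lower bound and Section 4 the matching policy. Section 5 treats parallel machines and release dates.

## 2 The Gittins index priority policy and its interrupted work

The quanta of job $j$ are delimited by points $0=y_{j0}<y_{j1}<\dots<y_{jn_j}=M_j$. Given $y_{j,i-1}$, the point $y_{ji}$ is the largest $y\in(y_{j,i-1},M_j]$ that maximizes the rank

$$\frac{w_j\,(S_j(y_{j,i-1})-S_j(y))}{\int_{y_{j,i-1}}^{y}S_j}.$$

We call the reciprocal $s_{ji}$ of this maximum the *level* of quantum $(j,i)$, and $\omega_{ji}=w_j(S_j(y_{j,i-1})-S_j(y_{ji}))$ its *weight*. The expected processing in the quantum is $s_{ji}\omega_{ji}$. The levels of a job increase strictly with $i$.

> **Algorithm 1: GIPP.** Process the quanta in order of non-decreasing level, skipping those of completed jobs.

**Theorem 1 ([7, 11, 14]).** *GIPP is an optimal preemptive policy on a single machine without release dates.*

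Let $x_j(s)$ be the end of the last quantum of $j$ with level at most $s$, or 0 if there is none. The expected weight of $j$ that remains at level $s$ is

$$G_j(s)=\sum_{i:\,s_{ji}>s}\omega_{ji}=w_jS_j(x_j(s)).$$

Note that $\int G_j=\mathbb E[P_j]$. Integrals without limits are over $(0,\infty)$ unless stated otherwise.

By independence, quanta $(j,i)$ and $(k,l)$ of different jobs contribute an expected weighted delay of $\omega_{ji}\omega_{kl}\min\{s_{ji},s_{kl}\}$. Hence the formula of [9, Lemma 2] takes the form

$$\mathbb E[\mathrm{GIPP}]=Y+X,\qquad Y=\sum_jw_j\mathbb E[P_j],\qquad X=\sum_{j<k}\int G_jG_k . \tag{1}$$

Such integrals over index values are familiar from queueing theory [10].

A *profile* is a non-increasing, right-continuous step function $G:[0,\infty)\to[0,\infty)$ with finitely many steps and bounded support. We define

$$Z_G(s)=G(s)\int_0^s\ln\frac{G(s')}{G(s)}\,ds',$$

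with $Z_G(s)=0$ if $G(s)=0$. This quantity bounds the expected work that is lost by an interruption at level $s$.

**Lemma 1.** *For every job $j$ and every $s>0$, we have $x_j(s)\,S_j(x_j(s))\le Z_{G_j}(s)$.*

*Proof.* We omit the index $j$ and may assume $G(s)>0$. Fix a quantum $i$ with $s_i\le s$. For $y\in[y_{i-1},y_i]$ put

$$T(y)=S(y_{i-1})-\frac1{ws_i}\int_{y_{i-1}}^yS .$$

Since $y_i$ maximizes the rank, $T\le S$, with equality at both ends of the quantum. Thus $T'=-S/(ws_i)\le-T/(ws_i)$ almost everywhere, which gives

$$y_i-y_{i-1}\le ws_i\ln\frac{S(y_{i-1})}{S(y_i)}.$$

Summing over all $i$ with $s_i\le s$ yields $x(s)\le w\int_0^s\ln(G(s')/G(s))\,ds'$. It remains to multiply by $S(x(s))=G(s)/w$. □

We close this section with the constants used below. In terms of $\ell=\ln\tau$, the function minimized in the definition of $\rho$ is $\sum_{k\ge1}(2+(-1)^k)\ell^{k-2}/(2\,k!)$. It is strictly convex and has a unique minimizer $\tau=q$. We set

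$$q\approx3.7158,\qquad b=q^2\approx13.807,\qquad L=\ln b\approx2.6252,\qquad \kappa=\rho-1\approx0.3642 .$$

## 3 A lower bound for all restart policies

Let $\mathcal I_n$, for $n\ge2$, consist of $n$ unit weight jobs. Their common distribution is given by $S(0)=1$, $S(y)=y^{-1/2}$ for integers $1\le y<n^2$, and $S(n^2)=0$.

**Theorem 2.** *On $\mathcal I_n$, every restart policy $\Pi$, possibly adaptive and randomized, satisfies*

$$\frac{\mathbb E[\Pi]}{\mathbb E[\mathrm{GIPP}]}\ \ge\ \rho\cdot\frac{\ln^2n}{(1+\ln n)(2+\ln n)} .$$

*Proof.* By conditioning on its random bits, we may assume that $\Pi$ is deterministic. During an attempt, the policy observes only whether the job has completed, so the cutoff is determined when the attempt starts.

For an unfinished job, let $y$ be its largest previous cutoff, with $y=1$ initially. We round cutoffs down to integers, cap them at $n^2$, and remove idle time and attempts with cutoff at most $y$. This loses no information and delays no job. The policy now makes a bounded number of attempts.

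Consider an attempt with cutoff $x>y$, and let $\tau=\sqrt{x/y}$. Given the history, it succeeds with probability at least $1-1/\tau$. Its expected duration is

$$y+\sqrt y\sum_{i=y}^{x-1}i^{-1/2}\ \ge\ y(2\tau-1).$$

Fix $c>0$. If $N$ jobs are unfinished, we charge the attempt $N$ times its duration, plus $c^2/N$ if it succeeds. The charges sum to $\sum_jC_j+c^2\sum_{N=1}^n1/N$. By the inequality of arithmetic and geometric means and the definition of $\rho$, the conditional expected charge is at least

$$2c\sqrt{y(2\tau-1)(1-1/\tau)}\ \ge\ 2c\sqrt{2\rho}\,\sqrt y\,\ln\tau .$$

Give each unfinished job the potential $\sqrt y\ln(n/\sqrt y)$. The attempt decreases the total potential in expectation by

$$\sqrt y\ln\frac n{\sqrt y}-\frac1\tau\sqrt x\ln\frac n{\sqrt x}=\sqrt y\ln\tau .$$

This also holds for $x=n^2$, where the second term vanishes. The total potential starts at $n\ln n$ and ends at 0. Therefore

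$$\mathbb E[\Pi]\ge2c\sqrt{2\rho}\,n\ln n-c^2(1+\ln n).$$

The best choice of $c$ gives $\mathbb E[\Pi]\ge2\rho n^2\ln^2n/(1+\ln n)$.

By Theorem 1, GIPP is no worse than round robin with unit slices, in which each of two jobs delays the other by at most $\min\{P_j,P_k\}$. We have $\mathbb E[P_j]\le2n$ and $\mathbb E[\min\{P_j,P_k\}]=\sum_{y\ge0}S(y)^2\le2+2\ln n$. Hence $\mathbb E[\mathrm{GIPP}]\le2n^2(2+\ln n)$, and the claim follows. □

## 4 A $\rho$-approximation on a single machine

### 4.1 Rounding the Gittins indices

The policy merges consecutive quanta of similar level into one attempt. In addition, each job has a *stop level* $t_j\in(0,\infty]$, from which on it is run to completion. We write

$$\hat s_{ji}=\min\{s_{ji},t_j\},\qquad \hat G_j(s)=\sum_{i:\,\hat s_{ji}>s}\omega_{ji},\qquad \hat G=\sum_j\hat G_j .$$

Thus $\hat G_j$ equals $G_j$ below $t_j$ and vanishes from $t_j$ on. To a profile $G$ we associate three functions, all linear in $G$:

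$$H_G(p)=\frac1L\int_{p/b}^pG(s)\,\frac{ds}s,\qquad B_G(p)=\int_{p/b}^pG(s)\,ds-pG(p)+\frac pb\,G(p/b),$$

$$\Lambda_G(s)=\int_0^sG(s')\sqrt{s'/s}\;ds'-\frac s2\,G(s).$$

We write $H_j,B_j,\Lambda_j,Z_j$ for the functions associated with $\hat G_j$, and $H,B,\Lambda,Z$ for their sums over all jobs.

The stop levels are chosen as follows. Number the jobs so that $w_1\ge\dots\ge w_n$, and start with all $t_j=\infty$. For $j=1,\dots,n$, let $t_j$ be the least $p$ with $H(p)\le\kappa w_j$, where $H$ is computed from the current stop levels.

The function $H$ is continuous and non-increasing, and falls from $\sum_kw_k$ to 0. Setting $t_j$ does not change it on $(0,t_j]$. It follows that $t_1\le\dots\le t_n$, and that in the end

$$H(t_j)=\kappa w_j\qquad\text{for all }j. \tag{2}$$

> **Algorithm 2: Restart-GIPP.** Compute the stop levels. Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1)$. The *priority* of quantum $(j,i)$ is the smallest point of the grid $\{b^{U_j+k}:k\in\mathbb Z\}$ that is at least $\hat s_{ji}$. For each job and each priority $p$ occurring among its quanta, create one attempt whose cutoff is the end of the last such quantum. Execute the attempts in increasing order of priority, skipping completed jobs.

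The list has at most $\sum_jn_j$ entries. Since $H$ is piecewise linear in $\ln p$, the list can be computed with a number of arithmetic operations, logarithms and exponentials that is polynomial in the total support size.

For the analysis, let

$$\mu_j=\int\hat G_j,\qquad c_j=w_j\mu_j-\frac12\int\hat G_j^2\ \ge0 .$$

Since $\hat G_j\le G_j$, equation (1) implies

$$\sum_j\bigl(w_j(\mathbb E[P_j]-\mu_j)+c_j\bigr)+\frac12\int\hat G^2\ =\ Y+\sum_{j<k}\int\hat G_j\hat G_k\ \le\ \mathbb E[\mathrm{GIPP}]. \tag{3}$$

**Lemma 2.** *If the stop levels satisfy (2), or are all infinite, the expected cost of the list is at most*

$$\sum_j\Bigl(\rho w_j(\mathbb E[P_j]-\mu_j)+c_j+\frac{w_j}L\int Z_j(s)\frac{ds}s\Bigr)+\frac1L\int\bigl(B(p)+Z(p/b)\bigr)H(p)\,\frac{dp}p .$$

*Proof.* The cost is the sum, over all executed attempts, of the duration times the weight of the jobs that are unfinished at the start of the attempt.

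The priority of quantum $(k,l)$ is distributed as $\hat s_{kl}b^U$ with $U$ uniform on $[0,1)$. Ties between different jobs have probability 0. So when an attempt of job $j$ with priority $p$ is reached, the expected unfinished weight of a job $k\ne j$ is $\mathbb E[\hat G_k(pb^{-U})]=H_k(p)$. By independence, the expected duration of this attempt is multiplied by $w_j+H(p)-H_j(p)$.

The attempt comprises the quanta with $p/b<\hat s_{ji}\le p$. Its expected duration, counted as 0 if the attempt is skipped, has three parts.

1. *Repeated work.* This is at most $Z_j(p/b)$, by Lemma 1 and because $p/b<t_j$.
2. *New work at the truncated levels.* This is $\sum\hat s_{ji}\omega_{ji}$ over the quanta of the attempt, which equals $B_j(p)$ by integration by parts.
3. *Remaining new work.* This is $\sum(s_{ji}-\hat s_{ji})\omega_{ji}$ over the same quanta.

The third part is non-zero only if $p\ge t_j$, and then $w_j+H(p)\le\rho w_j$. Over all attempts of $j$ it sums to $\mathbb E[P_j]-\mu_j$. This gives the first term of the bound.

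For the other two parts, note that the expected sum of a function $\psi\ge0$ over the grid of job $j$ is $\frac1L\int\psi(p)\,dp/p$. They therefore contribute at most

$$\frac1L\int\Bigl(B_j(p)\bigl(w_j+H(p)-H_j(p)\bigr)+Z_j(p/b)\bigl(w_j+H(p)\bigr)\Bigr)\frac{dp}p .$$

We have $\frac1L\int B_j\,dp/p=\mu_j$. With independent uniform $U,U'$, symmetrizing in $i$ and $l$ gives

$$\frac1L\int B_jH_j\frac{dp}p=\sum_{i,l}\omega_{ji}\omega_{jl}\,\hat s_{ji}\Pr\bigl[\hat s_{ji}b^U<\hat s_{jl}b^{U'}\bigr]\ \ge\ \frac12\sum_{i,l}\omega_{ji}\omega_{jl}\min\{\hat s_{ji},\hat s_{jl}\}=\frac12\int\hat G_j^2 .$$

Summation over $j$ completes the proof. □

**Theorem 3.** *Restart-GIPP is a $\rho$-approximation on a single machine without release dates.*

*Proof.* We use two inequalities that are proved in the next two subsections. Lemma 3 shows that $Z_j\le\Lambda_j$ and

$$\frac{w_j}L\int Z_j\frac{ds}s\ \le\ \kappa c_j+\frac{\kappa w_j}L\int_0^{t_j/b}(\Lambda_j-Z_j)\frac{ds}s .$$

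By (2), we have $H(bs)\ge\kappa w_j$ for $s\le t_j/b$. The last term is therefore at most

$$\frac1L\int\bigl(\Lambda_j(p/b)-Z_j(p/b)\bigr)H(p)\,\frac{dp}p .$$

Substituting this in Lemma 2 yields

$$\mathbb E[\text{Restart-GIPP}]\ \le\ \rho\sum_j\bigl(w_j(\mathbb E[P_j]-\mu_j)+c_j\bigr)+\frac1L\int\bigl(B(p)+\Lambda(p/b)\bigr)H(p)\frac{dp}p .$$

By Lemma 4, the last term is at most $\frac\rho2\int\hat G^2$. Now (3) and Theorem 1 give the result. □

For each instance, some fixed choice of $U_1,\dots,U_n$ is at least as good as the average. Together with Theorem 2, this answers our question.

**Corollary 1.** *The price of restarts is exactly $\rho$. It remains $\rho$ if only deterministic policies that follow a fixed list of attempts are allowed.*

### 4.2 The work lost by a single job

**Lemma 3.** *Let $G$ be a profile with $G(0)=w>0$ that vanishes on $[t,\infty)$, and let $c=w\int G-\frac12\int G^2$. Then $Z_G\le\Lambda_G$, and*

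$$w\int Z_G\frac{ds}s\ \le\ c, \tag{4}$$

$$\frac wL\int Z_G\frac{ds}s\ \le\ \kappa c+\frac{\kappa w}L\int_0^{t/b}(\Lambda_G-Z_G)\frac{ds}s . \tag{5}$$

*Proof.* By homogeneity we may take $w=1$. Where $G(s)>0$, define

$$\eta(s)=\exp\Bigl(\frac1s\int_0^s\ln G\Bigr)\in(0,1],\qquad \alpha(s)=\ln\frac{\eta(s)}{G(s)}\ge0 .$$

Then $G=\eta e^{-\alpha}$, $Z_G=sG\alpha$, and $s\eta'=-\alpha\eta$ almost everywhere. Jensen's inequality gives $\frac1s\int_0^sG(s')\sqrt{s'/s}\,ds'\ge\eta e^{-1/2}$. Hence

$$\frac{\Lambda_G-Z_G}s\ \ge\ \eta\,\varphi(\alpha),\qquad\text{where }\ \varphi(\alpha)=e^{-1/2}-\bigl(\alpha+\tfrac12\bigr)e^{-\alpha}\ge0 . \tag{6}$$

Where $G(s)=0$, the inequality $Z_G\le\Lambda_G$ is trivial. Decreasing $t$ thus only strengthens (5), and we may assume that $G>0$ on $[0,t)$.

*Proof of (4).* Let $g\in(0,1]$ solve $ge^{1-g}=\eta$, and put $f=g-g^2/2$. As a function of $\eta$, $f$ has the continuous derivative $e^{g-1}=g/\eta$. Therefore $(sf)'=f-\alpha g$, and

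$$G(\alpha-1)+\tfrac12G^2+(sf)'=-\Delta,\qquad\text{where }\ \Delta=(g-G)\Bigl(\alpha-1+\frac{g+G}2\Bigr). \tag{7}$$

Since $\alpha=1-g+\ln(g/G)$, the second factor of $\Delta$ equals $\ln(g/G)-(g-G)/2$. It has the sign of $g-G$, because $g,G\le1$. Thus $\Delta\ge0$, and integrating (7) over $(0,t)$ proves (4).

*Proof of (5).* For $\alpha\ge1$ we have $g\ge\eta/e\ge G$, so $\Delta\ge\eta(\alpha-1)(e^{-1}-e^{-\alpha})$. By the concavity of $e^{-1}-e^{-\alpha}$, we obtain for all $\alpha\ge0$

$$\Delta\ge\eta D(\alpha),\qquad\text{where }\ D(\alpha)=(\alpha-1)^+\min\Bigl\{\frac{\alpha-1}4,\frac3{16}\Bigr\}. \tag{8}$$

Let $\lambda=1/(\kappa L)\approx1.046$, and let $\chi$ be the indicator function of $s\le t/b$. By (6), it suffices to show $\int_0^t\Psi\le0$ for

$$\Psi=\lambda G\alpha-G+\tfrac12G^2-\chi\,\eta\,\varphi(\alpha)/L .$$

Define

$$a_0=0.19/e,\qquad a(s)=a_0\max\{1,(bs/t)^{1/3}\},\qquad \Phi=s\,(f-a\eta).$$

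On $(0,t]$ we have $0.069<a<0.17$. Moreover $f\ge g/2\ge\eta/(2e)>0.17\eta$. Hence $\Phi\ge0$ and $\Phi(0)=0$. As $\Phi$ is absolutely continuous, it is enough to prove $\Psi+\Phi'\le0$ almost everywhere.

We have $(\lambda-1)G\alpha\le(\lambda-1)\eta/e\le0.018\,\eta$ and $1/L>0.38$. Together with (7) and (8), this gives

$$\frac{\Psi+\Phi'}\eta\ \le\ 0.018+a(\alpha-1)-D(\alpha)-0.38\,\chi\,\varphi(\alpha)-sa' . \tag{9}$$

Suppose first that $s<t/b$, so that $a=a_0$ and $a'=0$. Note that $0.38\,\varphi(1)>0.02$ and $0.38\,\varphi'(1)=a_0$. On $[0,3/2]$ the function $\varphi$ is convex, and so $0.38\,\varphi(\alpha)\ge0.02+a_0(\alpha-1)$. For $\alpha\ge3/2$ we have $\varphi(\alpha)\ge\varphi(1)$ and $D(\alpha)\ge a_0(\alpha-1)$. In both cases the right-hand side of (9) is negative.

Suppose now that $s>t/b$, so that $sa'=a/3$. Since $a<3/16$, we have $a(\alpha-1)-D(\alpha)\le a^2$ for all $\alpha$. The right-hand side of (9) is thus at most $0.018+a^2-a/3$. This convex function is negative at $a=0.069$ and at $a=0.17$, and hence in between. □

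### 4.3 The quadratic form

**Lemma 4.** *Every profile $G$ satisfies*

$$\frac1L\int\bigl(B_G(p)+\Lambda_G(p/b)\bigr)H_G(p)\,\frac{dp}p\ \le\ \frac\rho2\int G^2 .$$

*Proof.* Let $u(v)=e^{v/2}G(e^v)$ for $v\in\mathbb R$, so that $\int_{\mathbb R}u^2=\int G^2$. For $p=e^v$, substitution gives

$$H_G(p)=\frac{(\nu_1*u)(v)}{L\sqrt p},\qquad B_G(p)+\Lambda_G(p/b)=\sqrt p\,(\nu_2*u)(v),$$

with the finite signed measures

$$\nu_1=e^{z/2}\mathbf 1_{[0,L]}\,dz,\qquad \nu_2=e^{-z/2}\mathbf 1_{[0,L]}\,dz-\delta_0+\frac1{2q}\delta_L+qe^{-z}\mathbf 1_{(L,\infty)}\,dz .$$

By Plancherel's theorem, the left-hand side of the lemma is at most $L^{-2}\sup_\xi F(\xi)\int G^2$, where

$$F(\xi)=\iint\cos\bigl(\xi(z_1-z_2)\bigr)\,d\nu_1(z_1)\,d\nu_2(z_2).$$

With $\sigma=\frac12+i\xi$ and $\zeta=\frac{1-i\xi}{2(1+i\xi)}$, direct integration yields

$$F(\xi)=\operatorname{Re}\Bigl[(b^\sigma-2+b^{-\sigma})\frac{\bar\sigma}{\sigma^2}+(1-b^{-\sigma})\frac\zeta\sigma\Bigr]. \tag{10}$$

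In particular, $F(0)=(2q-1)(q-1)/q=\rho L^2/2\approx4.701$. Since $F$ is even, it remains to show $F(\xi)\le F(0)$ for $\xi>0$.

We first bound some moments. We have $F(\xi)=\int K(z)\cos(\xi z)\,dz$, where $K$ is the density of $|z_1-z_2|$ under $\nu_1\otimes\nu_2$:

$$K(z)=\begin{cases}2(L-z)\cosh(z/2)-e^{z/2}+\frac52e^{-z/2}-2e^{-z},&0\le z\le L,\\[2pt] 2(q-1)e^{-z},&z>L.\end{cases}$$

On $[0,L]$ we have $(L-z)\sinh(z/2)\le\frac{L^2}8\cosh(z/2)\le\cosh(z/2)$, and therefore

$$K'(z)\le-\cosh(z/2)-\tfrac12e^{z/2}+\tfrac34e^{-z/2}<0 .$$

As $K(0)<5$ and $K(2)\approx-0.14$, it follows that $K\le5$ on $[0,2]$ and $K<0$ on $[2,L]$. The range $z>L$ contributes less than 5.6 to the second moment of $K$ and less than 114 to the fourth. Hence the positive part $K^+$ satisfies

$$\int K^+z^2\,dz<19,\qquad\int K^+z^4\,dz<146 .$$

The moments of order 0, 1 and 2 of the two measures are

$$\nu_1:\quad 2(q-1),\quad 2Lq-4(q-1),\quad 2L^2q-8Lq+16(q-1);$$

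$$\nu_2:\quad 1-\frac1{2q},\quad 4-\frac{L/2+3}q,\quad 16-\frac{L^2/2+6L+14}q .$$

Expanding $(z_1-z_2)^2$ gives $\int Kz^2\,dz\approx3.67>3.6$. Consequently $|F''|\le\int|K|z^2\,dz<38$. We now distinguish three ranges.

*Case $0<\xi\le\frac12$.* Since $0\le\cos y-1+y^2/2\le y^4/24$,

$$F(\xi)\le F(0)-1.8\,\xi^2+\tfrac{146}{24}\,\xi^4<F(0).$$

*Case $\frac12\le\xi\le\frac32$.* Formula (10) gives the following values, to two decimals.

| $\xi$ | 0.5 | 0.7 | 0.9 | 1.1 | 1.3 | 1.5 |
|---|---|---|---|---|---|---|
| $F(\xi)$ | 4.40 | 4.28 | 4.15 | 3.95 | 3.59 | 3.01 |

Between neighboring points, $F$ exceeds its linear interpolant by at most $38\cdot0.2^2/8=0.19$. Thus $F(\xi)\le4.41+0.19<F(0)$.

*Case $\xi\ge\frac32$.* We have $|b^\sigma|=q$ and $|\zeta|=\frac12$, so (10) gives

$$F(\xi)\le\frac{q+2+1/q+(1+1/q)/2}{|\sigma|}<\frac{6.63}{1.58}<F(0). \qquad\square$$

## 5 Parallel machines and release dates

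We now consider $m$ identical machines and release dates $r_j\ge0$. The benchmark OPT may resume jobs on any machine and knows all arrivals in advance. With $X$ and $Y$ as in (1), the trivial bound and the fast single machine relaxation of [9, Corollary 1] read

$$\mathbb E[\mathrm{OPT}]\ge\sum_jw_jr_j+Y,\qquad \mathbb E[\mathrm{OPT}]\ge\frac{X+Y}m . \tag{11}$$

As in [9, Section 5.2] and [4], we assign each job independently to a uniformly random machine. Two jobs then share a machine with probability $1/m$. By (1), the values of GIPP on the individual machines, ignoring release dates, have expected sum $Y+X/m$.

### 5.1 Jobs without release dates

**Theorem 4.** *If all release dates are 0, random assignment followed by Restart-GIPP on each machine is a $(2-1/m)\rho$-approximation.*

*Proof.* By Theorem 3, the expected cost is at most $\rho(Y+X/m)$. By (11),

$$Y+\frac Xm=\frac{X+Y}m+\Bigl(1-\frac1m\Bigr)Y\le\Bigl(2-\frac1m\Bigr)\mathbb E[\mathrm{OPT}]. \qquad\square$$

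### 5.2 Jobs arriving online

In the online model, a job is revealed at its release date, together with its weight and distribution. The stop levels depend on all jobs and are then unavailable. If we set them to infinity, the attempts and priorities of a job depend only on that job and its shift $U_j$. This costs little.

**Lemma 5.** *On a single machine without release dates, Algorithm 2 with all $t_j=\infty$ is a 1.381-approximation.*

*Proof.* Here $\mu_j=\mathbb E[P_j]$. Lemma 2, inequality (4), the bound $Z\le\Lambda$ and Lemma 4 show that the expected cost is at most

$$\Bigl(1+\frac1L\Bigr)\sum_jc_j+\frac\rho2\int\hat G^2 .$$

Since $\rho<1+1/L<1.381$, the claim follows from (3). □

We combine this list with randomly shifted geometric time intervals, a technique from deterministic online scheduling [1].

> **Algorithm 3: Online Restart-GIPP.** Let $\beta=4.5$, draw $V$ uniformly from $[0,1)$, and let $T_k=\beta^{V+k}$ for integers $k\ge-2$. When a job is released, assign it to a random machine and compute its attempts as in Algorithm 2 with $t_j=\infty$. At each time $T_k$, every machine aborts its current attempt. It then executes, from the beginning, the list of all attempts of its released and unfinished jobs.

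**Theorem 5.** *Online Restart-GIPP is a randomized online 4.63-approximation on identical machines with release dates.*

*Proof.* Let $D_j\ge1$ be the completion time of $j$ if its machine runs, from time 0, the list of all jobs that are ever assigned to it. Then $D_j$ is independent of $V$. By Lemma 5,

$$\sum_jw_j\mathbb E[D_j]\le1.381\,(Y+X/m).$$

Let $T$ be the first $T_k$ that is at least $\theta=\max\{r_j,D_j/(\beta-1)\}$. The interval starting at $T$ has length $(\beta-1)T\ge D_j$. Removing other jobs from the list does not delay $j$, so $C_j\le T+D_j$.

Given $\theta$, the time $T$ is distributed as $\theta\beta^U$ with $U$ uniform on $[0,1)$, and has mean $\theta(\beta-1)/\ln\beta$. Hence

$$\mathbb E[C_j]\le\frac{\beta-1}{\ln\beta}\,r_j+\Bigl(1+\frac1{\ln\beta}\Bigr)\mathbb E[D_j].$$

Weighted summation bounds the expected cost by $2.33\sum_jw_jr_j+2.3\,(Y+X/m)$. By (11), this is at most $4.63\,\mathbb E[\mathrm{OPT}]$. □
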